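# How Accurate Must the Population Model Be in Multi-Round Allocation with Stochastic Arrivals?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of a misspecified population model in the multi-round recruitment problem of Pan et al. (2026), with a fixed discount factor $\gamma$ and a large budget $b$. Their robustness theorem charges $O(\varepsilon b)$ for a total variation error $\varepsilon$ in the population model. We give a counterexample in which an error of order $b^{-1/3}$ costs a constant fraction of the budget. We then find the correct rate for planners that do not observe individual types. For $b^{-2}\le\varepsilon\le1$, their minimax regret is, up to constants depending on $\gamma$,
$$
b\cdot\max_{t=0,1,2,\dots}\gamma^t\min\{1,\ \varepsilon\, b^{t/(2t+1)}\}.
$$
When $\varepsilon\le b^{-1/2}$, this expression has order $\varepsilon\,b^{3/2}e^{-\sqrt{\ln(1/\gamma)\ln b}}$. Planning optimally for the estimate attains the rate. The same analysis shows that such a planner can guarantee regret $o(b)$ from independent, uncensored records of referral capacity exactly when it has at least $b^{1/2-o(1)}$ records.

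## 1. Introduction

In peer-referral recruitment, an agency hands vouchers to participants, and the people they bring in become the next round's recruiters. Pan et al. (2026) model this as a budgeted control problem. They plan with a *population-level surrogate*, a dynamic program that treats future recruits as independent draws from one estimated distribution.

**Real-world motivation.** Respondent-driven sampling (Heckathorn, 1997) is used for populations about which little is known, so the estimate will be rough. The multi-round guarantee of Pan et al. suggests that a fixed accuracy costs a fixed fraction of the budget, however large the campaign is. We show that in the worst case the accuracy must improve with the budget, and we determine how fast.

**Our approach.** The difficulty comes from rare individuals with very large capacity. Suppose everyone can recruit $K$ peers, and a fraction of about $K^{-T}$ can recruit without limit. Start with about $K^T$ individuals and a budget of about $K^{2T+1}$.

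Giving everyone about $K^{T+1}$ vouchers wastes a constant fraction of the budget. However, one exceptional recruiter then enlarges the next frontier by a constant factor, and the campaign finishes a round earlier. Whether this gamble pays depends on a probability of order $b^{-T/(2T+1)}$, and the amount at stake has order $\gamma^Tb$. Our upper bound shows that no instance is worse by more than a constant factor.

**Our contributions.** Throughout, $\gamma$ is fixed, and the lower bounds require $b$ to be sufficiently large.

**1.** We disprove the multi-round error bound of Pan et al. Its coefficient on the population error must be at least $b^{3/2-o(1)}$, even for a homogeneous population and one seed with an exactly known law (Theorem 4.1).

**2.** We prove a lower bound for every policy that does not observe types (Theorem 4.2). We match it up to constants for all errors between $b^{-2}$ and $1$ (Theorem 5.2).

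**3.** For such policies, we determine the minimax regret from $m\le b^3$ uncensored records within a factor $O(\sqrt{\log b})$ (Corollary 5.3).

**4.** For heterogeneous populations, we give a valid three-term error decomposition, for a policy that optimizes over all allocations (Corollary 5.4).

All proofs appear in the appendices.

## 2. Related work

**Adaptive recruitment.** The model and the surrogate are due to Pan et al. (2026). Kong et al. (2026) let a recruit's covariates depend on the referrer and test distribution shift experimentally. Neoh et al. (2026) design one-round referral mechanisms and examine misspecified priors in simulations. Mannor and Xu (2012) optimize the growth rate of a resource-constrained branching process with known dynamics. In contrast, we ask for the least regret achievable when the dynamics are known only approximately.

**Decisions with inaccurate priors.** Dütting and Kesselheim (2019) study perturbed priors in prophet inequalities. Besbes et al. (2022) study regret over neighborhoods of a distribution in newsvendor and pricing problems. For Markov decision processes, the standard tool is the simulation lemma (Kearns and Singh, 2002; Lobel and Parr, 2024). Its coupling argument gives $O(\varepsilon b^2)$ here, since at most $b$ individuals ever receive a voucher. That is the best valid earlier bound we know of. We use the usual contraction argument to propagate errors, and our improvement lies in the bound for one round.

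**Borrowed techniques.** The lower bound uses Le Cam's two-point method (Tsybakov, 2009). The upper bound uses a hybrid argument and the self-bounding idea of Boucheron et al. (2000). Comparison with a stochastically dominated distribution also appears in sample complexity bounds for auctions (Guo et al., 2019).

## 3. Model and Problem Formulation

**Notation.** Fix $\gamma\in(0,1)$ and put $\lambda=\ln(1/\gamma)$. Constants in $O,\Omega,\Theta$ depend only on $\gamma$. For a law $D$ on $\mathbb N=\{0,1,\dots\}$, let $p_D(\ell)=\Pr_{X\sim D}(X\ge\ell)$. The Kolmogorov distance is
$$d_{\mathrm K}(D,\hat D)=\sup_\ell|p_D(\ell)-p_{\hat D}(\ell)|\le\|D-\hat D\|_{\mathrm{TV}}.$$

**State, actions, and rewards.** The initial budget is $b$. With remaining budget $r$ and a frontier of $n$ individuals, the planner chooses $\mathbf k\in\mathbb N^n$ with $|\mathbf k|=\sum_i k_i\le r$. Individual $i$ has an independent capacity $X_i\sim D_i$, and we call $D_i$ that individual's *type*. The round yields
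$$N=\sum_i\min\{k_i,X_i\}$$
recruits, who replace the frontier, and the budget falls to $r-|\mathbf k|$. New types are drawn independently from a population $\mathcal P$. A recruit in round $t$ is worth $\gamma^{t-1}$.

**Blind planning.** A *blind* policy does not see types. It may randomize and may use all past outcomes. When all types are drawn from $\mathcal P$, it faces i.i.d. capacities whose law $D$ is the mean law of $\mathcal P$. This is the setting of the surrogate. It also describes a homogeneous population in which everyone is assigned the same estimate.

Write $V^\pi_D(r,n)$ for the value of a blind policy $\pi$. For a class $\mathcal A$ of allocations, the optimal value satisfies
$$
W^{\mathcal A}_D(r,n)=\max_{\mathbf k\in\mathcal A\cap\mathbb N^n,\ |\mathbf k|\le r}\mathbb E_D\big[N+\gamma W^{\mathcal A}_D(r-|\mathbf k|,N)\big],
$$
with value zero if $r=0$ or $n=0$. Three classes matter:

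- All allocations give the true optimum $W_D$.
- Even allocations, whose entries differ by at most one, give the surrogate $U_D$ of Pan et al.
- Allocations whose *nonzero* entries differ by at most one give a value $U_D^+$.

Thus $U_D\le U_D^+\le W_D$. The *regret* of $\pi$ is $W_D(b,n)-V_D^\pi(b,n)$.

**The rates.** For integers $t\ge0$, let $\beta_t=b^{t/(2t+1)}$, and let $t^*$ maximize $\gamma^t\beta_t$. Define
$$
R(b,\varepsilon)=b\max_{t}\gamma^t\min\{1,\varepsilon\beta_t\},\qquad
S(b,m)=b\max_{t}\gamma^t\min\{1,\sqrt{\beta_t/m}\}.
$$

**Proposition 3.1 (Closed forms).** *As $b\to\infty$, we have $t^*=\Theta(\sqrt{\ln b})$ and $\gamma^{t^*}\beta_{t^*}=\Theta(\sqrt b\,e^{-\sqrt{\lambda\ln b}})$. Moreover:*

1. *If $\varepsilon\le b^{-1/2}$, then $R(b,\varepsilon)=\Theta\big(\varepsilon b^{3/2}e^{-\sqrt{\lambda\ln b}}\big)$.*
2. *If $m\ge b^{1/2}$, then $S(b,m)=\Theta\big(m^{-1/2}b^{5/4}e^{-\sqrt{(\lambda/2)\ln b}}\big)$.*
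3. *For fixed $0\le\alpha<1/2$, both $R(b,b^{-\alpha})/b$ and $S(b,b^\alpha)/b$ tend to $\gamma^{\lceil\alpha/(1-2\alpha)\rceil}$.*

## 4. Lower Bounds under Misspecification

### 4.1. The surrogate-based policy

Let $\hat D$ be the mean law of an estimated population $\hat{\mathcal P}$. The policy of Pan et al. chooses its first round budget as
$$
s^{\mathrm{us}}\in\arg\max_{0\le s\le b}\ \mathbb E\big[N_s+\gamma U_{\hat D}(b-s,N_s)\big].\tag{1}
$$
Here $N_s$ is the number of recruits when $s$ vouchers are allocated greedily, computed under the estimated types $\hat D_i$. With one seed, all $s$ vouchers go to that seed.

Their Theorem 7.2 states that, from any initial frontier, the loss against the best greedy policy is at most
$$
2(1+\gamma)b\sum_i\|D_i-\hat D_i\|_{\mathrm{TV}}
+\frac{2\gamma b}{1-\gamma}\|\mathcal P-\hat{\mathcal P}\|_{\mathrm{TV}}
+\frac{2\gamma b^2}{1-\gamma}\,h(\mathcal P),\tag{2}
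$$
where $h(\mathcal P)$ is the expected total variation distance between a random type and the mean law.

**Theorem 4.1 (The linear bound fails).** *For all sufficiently large $b$ and every integer $1\le T\le t^*$, there exist*

- *a population $\mathcal P$ in which everyone has the same deterministic capacity,*
- *an estimate with $\|\mathcal P-\hat{\mathcal P}\|_{\mathrm{TV}}=\Theta(1/\beta_T)$, and*
- *a single seed with its own, exactly known, type,*

*such that every policy whose first decision satisfies (1) earns at least $(1-\gamma)^2\gamma^{T+1}b/5$ less than the policy that gives the whole budget to the seed.*

The first and third terms of (2) vanish on these instances. For $T=1$, the loss is $\Omega(b)$, whereas (2) is $O(b^{2/3})$. For $T=t^*$, the loss divided by the population error is $\Omega(b^{3/2}e^{-\sqrt{\lambda\ln b}})$.

The example exploits a data-processing step in the proof of (2). That step bounds the distance between two laws of the next frontier size by $\|\mathcal P-\hat{\mathcal P}\|_{\mathrm{TV}}$. The next frontier size, however, depends on many independent draws from the population.

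### 4.2. All blind policies

**Theorem 4.2 (Minimax lower bounds).** *The following hold for all sufficiently large $b$.*

**(a)** *For every $\varepsilon\in[b^{-2},1]$, there are a frontier size $n$ and laws $\hat D,D_-,D_+$ with $\|D_\pm-\hat D\|_{\mathrm{TV}}\le\varepsilon$ such that every blind policy $\pi$ satisfies*
$$\max_{D\in\{D_-,D_+\}}\big[U_D(b,n)-V_D^\pi(b,n)\big]=\Omega(R(b,\varepsilon)).$$
*In addition, $U_{D_+}(b,n)-U_{\hat D}(b,n)=\Omega(R(b,\varepsilon))$.*

**(b)** *For every integer $1\le m\le b^3$, there are $n,D_-,D_+$ with the following property. For every rule that chooses a blind policy from $m$ independent samples of $D$, some $D\in\{D_-,D_+\}$ makes its expected value fall short of $U_D(b,n)$ by $\Omega(S(b,m))$.*

These laws have only two support points. The loss arises in the first round, so it persists even if the true law is revealed immediately afterwards.

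## 5. Robustness Analysis

Call a class $\mathcal A$ *hereditary* if it is closed under permuting coordinates, deleting a coordinate, and appending a zero. The classes defining $W$ and $U^+$ are hereditary.

The table $U^+$ is obtained by adding the option $U^+(r,n-1)$ to the maximum in the even-allocation recursion. The generating-function algorithm of Pan et al. therefore computes it in the same $O(b^5\log b)$ time.

### 5.1. Single-round error in the continuation value

Fix a hereditary class $\mathcal A$ and laws $D,\hat D$ with tails $p,\hat p$. Let $\hat g(x)=\mathbb E_{\hat D}\min\{x,X\}$ for real $x\ge0$. Define the *critical size* $\tau$ as the positive solution of
$$\tau^2=b\,\hat g(\tau).$$
If $\hat g\not\equiv0$, this solution exists and is unique, because $\hat g(x)/x$ is positive, continuous and nonincreasing. If $\hat g\equiv0$, set $\tau=0$. In both cases $\tau\le b$.

Put
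$$
\Psi(x)=R(b,x/b)=\max_t\gamma^t\min\{b,x\beta_t\},\qquad C_0=\frac{5}{\sqrt\gamma\,(1-\gamma)}.
$$
For an allocation $\mathbf k$, let $\underline N$ be the number of recruits under the law with tails $\underline p=\min\{p,\hat p\}$.

**Proposition 5.1 (Single-round error).** *Let $\varepsilon>0$ and $\eta\in[0,1]$ satisfy $|p(\ell)-\hat p(\ell)|\le\varepsilon+\eta\,\underline p(\ell)$ for $1\le\ell\le b$. Let $r\le b$, $|\mathbf k|\le b$, and $F(x)=x+\gamma W_{\hat D}^{\mathcal A}(r,x)$. With $M=\max\{\tau,\mathbb E\underline N,\varepsilon b\}$,*
$$
\big|\mathbb E_DF(N)-\mathbb E_{\hat D}F(N)\big|\le6C_0\Big(\eta+\frac{\varepsilon b}M\Big)\Psi(M).
$$

The proof balances two effects. Let $\mu=\hat g(\tau)$ and suppose $\mu\ge1$. Above the critical size, a frontier grows by a factor of at most $\mu^t$ in $t$ rounds, in expectation. On the other hand, the influences of the individuals on the relative size of the next frontier sum to $O(\sqrt{b/\mu})$. Fast growth therefore dilutes the error that it would amplify. The largest possible value of $\min\{\mu^t,\sqrt{b/\mu}\}$ is $\beta_t$.

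### 5.2. Multi-round error

The *plug-in policy* $\hat\pi$ follows the maximizers of the recursion for $W^{\mathcal A}_{\hat D}$. Let $C_1=6C_0/(1-\gamma)$.

**Theorem 5.2 (Matching upper bounds).** *Let $\mathcal A$ be hereditary, $b\ge2$ and $n\ge0$. All values are evaluated at $(b,n)$.*

**(a)** *If $d_{\mathrm K}(D,\hat D)\le\varepsilon$, then*
$$|W_D^{\mathcal A}-W_{\hat D}^{\mathcal A}|\le C_1R(b,\varepsilon),\qquad W_D^{\mathcal A}-V_D^{\hat\pi}\le2C_1R(b,\varepsilon).$$

**(b)** *If $\hat D$ is the empirical law of $m$ independent samples from $D$, then*
$$\mathbb E\big[W_D^{\mathcal A}-V_D^{\hat\pi}\big]\le4C_1\,S\Big(b,\frac m{6\ln b}\Big)+\frac2b.$$

**(c)** *If $d_{\mathrm K}(D,\hat D)\le\varepsilon$ and $\mathcal A$ allows at most $\kappa\ge1$ vouchers per individual, then $W_D^{\mathcal A}-V_D^{\hat\pi}\le6\kappa\varepsilon b/(1-\gamma)$.*

**Corollary 5.3 (Minimax rates).** *Consider blind policies, a worst-case initial frontier size, and sufficiently large $b$.*

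- *With an estimate of accuracy $\varepsilon\in[b^{-2},1]$, in total variation or Kolmogorov distance, the worst-case minimax regret is $\Theta(R(b,\varepsilon))$. It is $o(b)$ exactly when $\varepsilon\le b^{-1/2+o(1)}$.*
- *With $1\le m\le b^3$ samples, the minimax expected regret lies between $\Omega(S(b,m))$ and $O(\sqrt{\ln b}\,S(b,m))$. It is $o(b)$ exactly when $m\ge b^{1/2-o(1)}$.*

**Interpretation of the bound.** For fixed $\alpha<1/2$, an error of $b^{-\alpha}$ costs a fraction of the budget of order $\gamma^{\alpha/(1-2\alpha)}$. Smaller errors need more rounds to become important, and discounting reduces their cost accordingly. Part (c) shows that the linear rate does hold among policies with a constant cap on vouchers per person.

For a heterogeneous population, let $\hat\pi$ first choose an allocation maximizing $\mathbb E[N+\gamma W_{\hat D}(b-|\mathbf k|,N)]$ under the estimated types $\hat D_{1:n}$. Afterwards it follows the plug-in policy for all allocations. Let $V^*$ be the optimum over all policies that know $\mathcal P$ and see every true type.

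**Corollary 5.4 (Error decomposition).** *For $b\ge2$ and every initial frontier,*
$$
V^*-V^{\hat\pi}\le2b\sum_i\|D_i-\hat D_i\|_{\mathrm{TV}}+2C_1R\big(b,\|\mathcal P-\hat{\mathcal P}\|_{\mathrm{TV}}\big)+b^2h(\mathcal P).
$$

## 6. Conclusion and discussion

At a fixed discount factor, the worst-case sensitivity of blind planning has order $b^{3/2}e^{-\sqrt{\ln(1/\gamma)\ln b}}$. Plug-in planning achieves the minimax regret up to constants.

The results have several limits. The lower bounds are asymptotic and use large capacities, so they do not contradict the experiments of Pan et al. at $b=200$. The polynomial-time policy based on $U^+$ is compared with the best policy in its own class. Our upper bound does not cover $U$ itself, because we have not shown that $U$ is monotone in the frontier size. We also leave open the optimal dependence on $\gamma$ and the logarithmic gap in the sampling rate.

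## Appendix A. The rate functions

**Proof of Proposition 3.1.** Put $u=2t+1$ and $u_0=\sqrt{(\ln b)/\lambda}$. Then
$$
\ln(\gamma^t\beta_t)=\frac{\ln b+\lambda}2-\sqrt{\lambda\ln b}-\frac{\lambda(u-u_0)^2}{2u}.
$$
The last fraction is convex in $u$ and vanishes at $u_0$. Hence $|2t^*+1-u_0|\le2$ for large $b$, and the fraction is $o(1)$ at $t^*$. This proves the first assertions. Item 1 follows because $\beta_t\le\sqrt b$.

For item 2, apply the same calculation with $\gamma^2$ in place of $\gamma$ and take square roots. For item 3, the terms with $t\ge\alpha/(1-2\alpha)$ equal $\gamma^t$, and the finitely many others tend to zero. ∎

For $t>t^*$, both $\gamma^t$ and $\gamma^t\beta_t$ are at most their values at $t^*$. The same is then true of the $t$-th terms of $R$ and $S$. Also, the term at $t=1$ is at least $\gamma$ times the term at $t=0$. So for large $b$, restricting either maximum to $1\le t\le t^*$ loses at most a factor $\gamma$.

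## Appendix B. Proofs of the lower bounds

### B.1. The instances

Fix $1\le T\le t^*$ and set
$$K=\lfloor b^{1/(2T+1)}\rfloor,\qquad\delta=\frac{1-\gamma}{100},\qquad n=\lfloor\delta K^T\rfloor .$$
Since $T=O(\sqrt{\ln b})$, we have $K\ge\exp(\Omega(\sqrt{\ln b}))$. Consequently
$$T/K\to0,\qquad K/\ln b\to\infty,\qquad K^T\sim\beta_T,\qquad K^{2T+1}\sim b.$$
All asymptotic statements in this appendix are uniform in $T$, and $b$ is taken sufficiently large.

Let $D_\theta$ put mass $1-\theta$ on $K$ and mass $\theta$ on $b$. Write $W_\theta$ and $U_\theta$ for its values. Define $A_0=0$ and, for $j\ge1$,
$$
A_j=\sum_{i=1}^jK^i,\qquad v_j=1+\sum_{i=1}^{j-1}(\gamma^i-\gamma^j)K^i,\qquad L_j(r,x)=\gamma^jr+v_jx .
$$
Direct calculation gives
$$
v_{j+1}=1+\gamma K(v_j-\gamma^j),\qquad L_{j+1}(r,x)-L_j(r,x)=\gamma^j(1-\gamma)(A_jx-r).\tag{3}
$$
The $v_j$ increase with $j$. Since $\gamma K\to\infty$,
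$$1\le v_j\le2(\gamma K)^{j-1},\qquad v_{T+1}\sim(1-\gamma)(\gamma K)^T.\tag{4}$$

The *safe policy* gives everyone $K$ vouchers while it can afford to, and then splits the remainder evenly. All its allocations are even, and all its vouchers are redeemed.

**Lemma B.1.** *Let $0\le r\le b$ and $x\ge0$ be integers.*

1. *If $\theta v_j\le\gamma^j$, then $x+\gamma W_\theta(r,x)\le L_i(r,x)$ for $1\le i\le j+1$.*
2. *If $A_{j-1}x\le r\le A_jx$, then $x+\gamma U_\theta(r,x)\ge L_j(r,x)$.*

*Proof.* For item 1, the case $i=1$ is $W_\theta(r,x)\le r$. Suppose the bound holds for some $i\le j$. The function
$$k\mapsto v_i\,\mathbb E\min\{k,X\}-\gamma^ik$$
has positive increments up to $K$. Its later increments are at most $\theta v_i-\gamma^i\le0$. Its maximum is therefore $K(v_i-\gamma^i)$. The Bellman equation and (3) give
$$x+\gamma W_\theta(r,x)\le x+\gamma^{i+1}r+\gamma xK(v_i-\gamma^i)=L_{i+1}(r,x).$$

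For item 2, the safe policy gives the lower bound
$$x+\sum_{i=1}^{j-1}\gamma^iK^ix+\gamma^j(r-A_{j-1}x)=L_j(r,x).\qquad∎$$

By (4), item 1 applies with $j=T$ whenever $\theta=O(K^{-T})$.

### B.2. Proof of Theorem 4.1

Write $d=1-\gamma$ and $\varepsilon=\ln(1/\delta)/n=\Theta(1/\beta_T)$. Under $\mathcal P$, everyone has deterministic capacity $K$. The estimate $\hat{\mathcal P}$ moves mass $\varepsilon$ to the type with deterministic capacity $b$. Its mean law is $D_\varepsilon$.

The seed has capacity $b$ with probability $q$ and capacity $n$ otherwise, where
$$qd=(1-q)\gamma^{T+1}(1-d/2).$$
This implies $1-q\ge d$. We say that an expected reward has *normalized value* $\varphi$ if it equals
$$q\gamma b+(1-q)\gamma^{T+1}b\,\varphi .$$
Suppose the seed receives $s=ub$ vouchers. Under either population, the event that its capacity is $b$ contributes at most
$$q\big(s+\gamma(b-s)\big)=q\gamma b+(1-q)\gamma^{T+1}b\,(1-d/2)u.\tag{5}$$

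**Large round budgets have a low estimated score.** If the seed has capacity $n$, Lemma B.1 bounds the score in (1) by $L_{T+1}(b-s,n)$. By (4), $v_{T+1}n=o(\gamma^{T+1}b)$. Together with (5), this bounds the normalized score for $u\ge1/2$ by
$$(1-d/2)u+(1-u)+o(1)\le1-d/4+o(1).$$

**A small round budget scores higher.** Take $s_0=\lceil b/K\rceil\ge n$. If the seed has capacity $b$, the safe policy spends the remaining budget in the next round. The score on this event is at least $\gamma b$.

Otherwise, give each of the $n$ recruits $a=\lceil b/K^T\rceil$ vouchers. This costs at most $\delta b+o(b)$. Under $D_\varepsilon$, one of them has capacity $b$ with probability at least $1-e^{-n\varepsilon}=1-\delta$. The next frontier then has size at least $a$. Since $aK^T\ge b$, the safe policy spends the rest within $T$ more rounds, all of which have discount weight at least $\gamma^{T+1}$.

The normalized score of $s_0$ is thus at least $(1-\delta)^2-o(1)\ge1-d/50-o(1)$. Hence every maximizer in (1) has $u<1/2$.

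**The true loss.** The true law has $\theta=0$, so Lemma B.1(1) applies for every $j$. If the seed has capacity $n$, the expected total reward is at most $L_{T+2}(b-s,n)$. By (4), $v_{T+2}n\le2\delta\gamma^{T+1}b$. For $u<1/2$, the true normalized value is therefore at most
$$(1-d/2)u+(1-d)(1-u)+2\delta\le1-3d/4+d/50 .$$
Giving everything to the seed earns at least $qb$, whose normalized value is $1-d/2$. The normalized gap is at least $d/5$. The actual gap is at least $d^2\gamma^{T+1}b/5$. ∎

### B.3. A two-point lemma

Put $\bar\theta=\gamma^{T+1}/v_{T+1}$. By (4), $\bar\theta=\Theta(1/\beta_T)$ and $n\bar\theta\sim\gamma/100$. In particular, $n\theta\le\gamma/25$ for all $\theta\in[0,3\bar\theta]$.

**Lemma B.2.** *There is $\theta^*\in[\bar\theta,2\bar\theta]$ with the following property. Let $b^{-2}\le\xi\le\bar\theta/2$ and $\theta_\pm=\theta^*\pm\xi$. Let $\pi_\pm$ be blind policies whose first allocations have laws within total variation distance $\delta/6$. Then, at the state $(b,n)$, both*
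$$
\max_\pm\big[U_{\theta_\pm}-V^{\pi_\pm}_{\theta_\pm}\big]\qquad\text{and}\qquad U_{\theta_+}-U_{\theta^*}
$$
*are $\Omega(b\gamma^T\beta_T\xi)$.*

*Proof.* Let $\theta\in[0,3\bar\theta]$, $A=A_T$, and $H=\min\{L_T,L_{T+1}\}$, viewed as a function on $\mathbb R^2$. For real $y\ge0$, define the concave function
$$Q_\theta(y)=\mathbb E\,H\big(b-n(K+y),\ nK+yJ\big),\qquad J\sim\mathrm{Bin}(n,\theta).$$

**Step 1: $Q_\theta$ bounds every policy.** Given a first allocation $\mathbf k$, Lemma B.1 bounds the expected total reward by $\mathbb EH(b-|\mathbf k|,N)$. Raising an entry $k_i<K$ to $K$ increases both linear functions in $H$, because $v_j\ge\gamma^j$. With $z_i=(k_i-K)^+$ and independent Bernoulli($\theta$) variables $B_i$, the reward is thus at most
$$\mathbb E\,H\Big(b-nK-\sum_iz_i,\ nK+\sum_iz_iB_i\Big).$$
This expression is concave and symmetric in $(z_i)$. It is therefore at most $Q_\theta(\bar z)$, where $\bar z=\frac1n\sum_iz_i\in[0,b/n]$.

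**Step 2: $Q_\theta$ is affine on a long interval.** Let $B=b-nK(1+A)\sim(1-\delta)b$, and put
$$y_1=\Big\lceil\frac B{2A+n}\Big\rceil,\qquad y_2=\Big\lfloor\frac B{A+n}\Big\rfloor .$$
Since $n\sim\delta A$ and $n=o(b)$,
$$n(y_2-y_1)\sim\frac{\delta(1-\delta)}{(1+\delta)(2+\delta)}\,b,\qquad\text{so}\qquad n(y_2-y_1)\ge\frac{\delta b}3.\tag{6}$$

For $y\in[y_1,y_2]$, write $r=b-n(K+y)$ and $N=nK+yJ$. The quantity $r-AN=B-y(n+AJ)$ is nonnegative if $J\le1$ and nonpositive if $J\ge2$. By (3), $H=L_{T+1}$ in the first case and $H=L_T$ in the second. So $Q_\theta$ is affine on $[y_1,y_2]$, with slope
$$
\sigma(\theta)=nv_{T+1}\theta(1-\theta)^{n-1}-n\gamma^{T+1}-n\gamma^T(1-\gamma)\Pr(J\ge2)+v_T\,\mathbb E[J\mathbf 1_{J\ge2}].
$$

**Step 3: even allocations nearly attain $Q_\theta$ there.** For $y\in\{y_1,y_2\}$, give everyone $K+y$ vouchers. If $J\le K$, then
$$A_{T-1}N\le A(n+y)\le A(nK+y)\le r\le b\le nK^{T+2}\le A_{T+1}N .$$
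Lemma B.1(2), with $j=T$ or $j=T+1$, gives $N+\gamma U_\theta(r,N)\ge H(r,N)$.

The event $J>K$ has probability at most $(n\theta)^{K+1}\le2^{-K}$, and $H(r,N)\le2b^2$ always. Since $K/\ln b\to\infty$,
$$U_\theta(b,n)\ge Q_\theta(y)-b^{-2}\qquad\text{for }y\in\{y_1,y_2\}.\tag{7}$$

**Step 4: the slope changes sign quickly.** The first term of $\sigma$ has derivative
$$nv_{T+1}(1-\theta)^{n-2}(1-n\theta)\ge(24/25)^2\,nv_{T+1}.$$
The derivative of $\Pr(J\ge2)$ is $n(n-1)\theta(1-\theta)^{n-2}\le n^2\theta$. So the derivative of the third term has absolute value at most
$$n\gamma^T\cdot n^2\theta=nv_{T+1}\,\frac{(n\bar\theta)(n\theta)}\gamma\le\frac{nv_{T+1}}{625}.$$
The last term is nondecreasing in $\theta$. Hence $\sigma'\ge0.9\,nv_{T+1}$ on $[0,3\bar\theta]$.

Since $\sigma(0)=-nv_{T+1}\bar\theta$, the slope has a zero $\theta^*\le2\bar\theta$. Also $\sigma(\theta)\le nv_{T+1}(\theta-\bar\theta)$, because $v_T\le v_{T+1}$. Thus $\theta^*\ge\bar\theta$, and
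$$\sigma(\theta_+)\ge0.9\,nv_{T+1}\xi,\qquad\sigma(\theta_-)\le-0.9\,nv_{T+1}\xi.\tag{8}$$

**Step 5: conclusion.** A concave function lies below the extension of any of its affine pieces. Step 1 and (7) therefore give
$$
U_{\theta_+}-V_{\theta_+}^{\pi_+}\ge\sigma(\theta_+)\,\big(y_2-\mathbb E_{\pi_+}\bar z\big)-b^{-2},
$$
$$
U_{\theta_-}-V_{\theta_-}^{\pi_-}\ge|\sigma(\theta_-)|\,\big(\mathbb E_{\pi_-}\bar z-y_1\big)-b^{-2}.
$$
The two means of $\bar z$ differ by at most $\delta b/(6n)$. By (6), one of $y_2-\mathbb E_{\pi_+}\bar z$ and $\mathbb E_{\pi_-}\bar z-y_1$ is at least $\delta b/(12n)$. By (8), the corresponding loss is at least
$$0.075\,\delta\, v_{T+1}\xi b-b^{-2}.$$
The subtracted term is negligible, since $\xi\ge b^{-2}$ and $v_{T+1}\ge1$. The first claim follows from (4).

For the second claim, $\sigma(\theta^*)=0$ and Step 1 give $U_{\theta^*}\le Q_{\theta^*}(y_1)$. Since $H$ increases in its second argument, $Q_{\theta^*}(y_1)\le Q_{\theta_+}(y_1)$. By (7),
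$$U_{\theta_+}-U_{\theta^*}\ge\sigma(\theta_+)(y_2-y_1)-b^{-2}.$$
Now apply (4), (6) and (8). ∎

### B.4. Proof of Theorem 4.2

For (a), take $\hat D=D_{\theta^*}$, $\xi=\min\{\varepsilon,\bar\theta/2\}$, $D_\pm=D_{\theta_\pm}$ and $\pi_\pm=\pi$. Lemma B.2 gives the bound $\Omega(b\gamma^T\min\{1,\varepsilon\beta_T\})$ for both quantities.

For (b), take
$$\xi=\min\Big\{\frac{\bar\theta}2,\ \frac\delta{20}\sqrt{\bar\theta/m}\Big\}.$$
Then $\xi=\Omega(b^{-7/4})$, so $\xi\ge b^{-2}$. The Kullback–Leibler divergence of $D_{\theta_+}$ from $D_{\theta_-}$ is at most
$$\frac{(2\xi)^2}{\theta_-(1-\theta_-)}\le\frac{16\xi^2}{\bar\theta}.$$
By Pinsker's inequality, the two laws of the sample are within total variation distance $\sqrt{8m\xi^2/\bar\theta}<\delta/6$. The same holds for the two laws of the first allocation. Lemma B.2 gives the bound $\Omega(b\gamma^T\min\{1,\sqrt{\beta_T/m}\})$.

In each case, choose the best $T\in[1,t^*]$ and use the last paragraph of Appendix A. ∎

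## Appendix C. Proofs of the upper bounds

Fix a hereditary class $\mathcal A$ and $r\le b$. Let $F(x)=x+\gamma W^{\mathcal A}_{\hat D}(r,x)$, and let $\rho(x)=F(x)/x$ for $x\ge1$. Note that $\Psi$ is nondecreasing and $\Psi(x)/x$ is nonincreasing.

### C.1. Three lemmas

**Lemma C.1 (Shape).** *$F$ is nondecreasing and $\rho$ is nonincreasing. Hence, for integers $x\ge0$ and $y\ge1$,*
$$0\le F(x+y)-F(x)\le y\,\rho(x+y)\le F(y).\tag{9}$$

*Proof.* An extra individual can be given zero vouchers, so $F$ is nondecreasing.

Run an optimal policy from $x+1$ individuals, and split its reward among their $x+1$ lineages of descendants. Some lineage contributes at most a $1/(x+1)$ share of the expected reward. A planner with only $x$ individuals can simulate that lineage privately and follow the same policy on the others. Its real allocations belong to $\mathcal A$ and respect the budget. Therefore
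$$W^{\mathcal A}_{\hat D}(r,x)\ge\frac x{x+1}\,W^{\mathcal A}_{\hat D}(r,x+1),$$
so $\rho$ is nonincreasing. Inequality (9) follows from $F(x)\ge x\rho(x+y)$ and $\rho(x+y)\le\rho(y)$. ∎

**Lemma C.2 (Growth).** *For every $M>0$ with $M\ge\tau$ and every integer $0\le x\le b$,*
$$F(x)\le C_0\Psi(M)\,(1+x/M).$$

*Proof.* Let $y=\max\{x,M\}$. Since $\Psi(y)\le\Psi(M)(1+x/M)$, it suffices to show $F(x)\le C_0\Psi(y)$. If $\hat g\equiv0$, then $F(x)=x\le\Psi(y)$.

Otherwise let $\mu=\hat g(\tau)$, so that $\tau=\sqrt{b\mu}$ and $b/\tau=\tau/\mu$. Then
$$\hat g(b/\tau)\le\max\{1,\mu\},$$
by monotonicity of $\hat g$ if $\mu\ge1$ and by concavity if $\mu<1$.

Let $Z_0=x,Z_1,Z_2,\dots$ be the frontier sizes under an optimal policy for $\hat D$. Then $F(x)=\sum_t\gamma^t\mathbb EZ_t$ and $Z_t\le b$. The function
$$\phi(z)=z\,\hat g(b/z)=\mathbb E_{\hat D}\min\{b,zX\}$$
is concave and nondecreasing. Concavity of $\hat g$ bounds the conditional mean of $Z_{t+1}$ by $\phi(Z_t)$. Jensen's inequality then gives $\mathbb EZ_{t+1}\le\phi(\mathbb EZ_t)$. For $z\ge\tau$ we have $\phi(z)\le z\max\{1,\mu\}$, so by induction
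$$\mathbb EZ_t\le\min\{b,\ y\max\{1,\mu\}^t\}.$$

If $\mu\le1$, this gives $F(x)\le\Psi(y)/(1-\gamma)$.

If $\mu>1$, put $\nu=\max\{\mu,2/\gamma\}$ and $y'=y\sqrt{\nu/\mu}$. Then $\sqrt{b\nu}\le y'\le y\sqrt{2/\gamma}$. The terms $\gamma^t\min\{b,y'\nu^t\}$ at least double while $y'\nu^t\le b$, and afterwards they decay with ratio $\gamma$. Thus
$$F(x)\le\frac3{1-\gamma}\max_t\gamma^t\min\{b,y'\nu^t\}.$$
A minimum is at most any weighted geometric mean, so
$$
\min\{b/y',\nu^t\}\le\big(\sqrt{b/\nu}\big)^{\frac{2t}{2t+1}}\,(\nu^t)^{\frac1{2t+1}}=\beta_t .
$$
Consequently
$$F(x)\le\frac{3\,\Psi(y')}{1-\gamma}\le\frac{3\sqrt{2/\gamma}}{1-\gamma}\,\Psi(y)\le C_0\Psi(y).\qquad∎$$

**Lemma C.3 (Total influence).** *Let $X_i$ be i.i.d. copies of a capacity $X$ that is not almost surely zero, and let $g(x)=\mathbb E\min\{x,X\}$. Let $k_i\ge1$ and $\sum_ik_i\le b$. Put $Y_i=\min\{k_i,X_i\}$, $N=\sum_iY_i$, and*
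$$I=\sum_i\mathbb E\,\frac{k_i}{k_i+N-Y_i}.$$
*Then $I\le b/\mathbb EN$, and $I\le b/a+a/g(a)$ for every $a>0$. If all $k_i\le a$, then $I\le a/g(a)$.*

*Proof.* Let $w_i=\mathbb E[1/(k_i+N-Y_i)]$ and $c_i=g(k_i)/k_i$, so that $I=\sum_ik_iw_i$. The variable $Y_i$ is independent of $N-Y_i$, and $k_i+N-Y_i\ge N$. Therefore
$$\sum_ik_ic_iw_i=\mathbb E\sum_i\frac{Y_i}{k_i+N-Y_i}\le1.\tag{10}$$
Indices with $k_i\le a$ have $c_i\ge g(a)/a$, so they contribute at most $a/g(a)$ to $I$. There are at most $b/a$ other indices, and each contributes at most one. This proves the two bounds involving $a$.

Next, suppose $k_i\le k_j$. Then $c_i\ge c_j$. Also
$$k_i+\min\{k_j,X\}\le k_j+\min\{k_i,X\},$$
and adding the independent sum of the other $Y$'s shows that $w_i\ge w_j$. Hence $\sum_{i,j}k_ik_j(c_i-c_j)(w_i-w_j)\ge0$. Expanding and using (10),
$$
\mathbb EN\cdot I=\Big(\sum_ik_ic_i\Big)\Big(\sum_ik_iw_i\Big)\le\Big(\sum_ik_i\Big)\Big(\sum_ik_ic_iw_i\Big)\le b.\qquad∎
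$$

### C.2. Proof of Proposition 5.1

Discard indices with $k_i=0$. Generate $X_i\sim D$ and $\hat X_i\sim\hat D$ as quantiles of a common uniform variable, independently over $i$. Put
$$Y_i=\min\{k_i,X_i\},\qquad\hat Y_i=\min\{k_i,\hat X_i\},\qquad\underline Y_i=\min\{Y_i,\hat Y_i\},$$
with sums $N,\hat N,\underline N$. The variable $\min\{X_i,\hat X_i\}$ has tails $\underline p$. Write $\underline g$ for its truncated mean function.

**Case 1: $\varepsilon b\ge M/2$.** We have
$$\mathbb E|N-\hat N|\le\sum_i\sum_{\ell=1}^{k_i}|p(\ell)-\hat p(\ell)|\le\varepsilon b+\eta\,\mathbb E\underline N\le2M.$$
By (9) and Lemma C.2, the error is at most
$$\mathbb EF(|N-\hat N|)\le3C_0\Psi(M)\le6C_0\frac{\varepsilon b}M\Psi(M).$$

**Case 2: $\varepsilon b<M/2$.** Let $I$ be the influence in Lemma C.3 for the variables $\underline Y_i$. We first show that $I\le5b/M$.

If $M=\mathbb E\underline N$, this follows from the first bound of that lemma. Otherwise $M=\tau$. The inequality $\hat p\le\varepsilon+2\underline p$ gives $\hat g(\tau)\le\varepsilon\tau+2\underline g(\tau)$. Also $\varepsilon\tau<\tau^2/(2b)=\hat g(\tau)/2$. Hence $\underline g(\tau)\ge\tau^2/(4b)$, and Lemma C.3 with $a=\tau$ gives $I\le5b/\tau$.

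Now replace one individual at a time. Define
$$\Sigma_i=\sum_{j<i}\hat Y_j+\sum_{j>i}Y_j,\qquad f_{i\ell}=\mathbb E\big[F(\Sigma_i+\ell)-F(\Sigma_i+\ell-1)\big]\ge0.$$
The sum $\Sigma_i$ is independent of the $i$-th pair, and $\Sigma_i\ge\underline N-\underline Y_i$. Telescoping gives
$$\mathbb EF(N)-\mathbb EF(\hat N)=\sum_i\sum_{\ell=1}^{k_i}\big(p(\ell)-\hat p(\ell)\big)f_{i\ell}.\tag{11}$$
By Lemma C.1,
$$\sum_{i,\ell}f_{i\ell}=\sum_i\mathbb E\big[F(\Sigma_i+k_i)-F(\Sigma_i)\big]\le\sum_ik_i\,\mathbb E\,\rho(k_i+\underline N-\underline Y_i).\tag{12}$$
Lemma C.2 gives $\rho(x)\le C_0\Psi(M)(1/x+1/M)$. So (12) is at most
$$C_0\Psi(M)\,(I+b/M)\le6C_0\Psi(M)\,b/M.$$
Similarly, with the convention $\rho(0)=0$,
$$
\sum_{i,\ell}\underline p(\ell)f_{i\ell}=\sum_i\mathbb E\big[F(\Sigma_i+\underline Y_i)-F(\Sigma_i)\big]\le\mathbb E\sum_i\underline Y_i\,\rho(\underline N)=\mathbb EF(\underline N)\le2C_0\Psi(M).
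$$
Substituting $|p-\hat p|\le\varepsilon+\eta\underline p$ into (11) completes the proof. ∎

### C.3. Proof of Theorem 5.2

Let $\Delta$ be the supremum of $|\mathbb E_DF(N)-\mathbb E_{\hat D}F(N)|$ over all $r\le b$ and all $\mathbf k\in\mathcal A$ with $|\mathbf k|\le b$. Let $G$ be either $W^{\mathcal A}_D$ or $V_D^{\hat\pi}$. Subtracting the recursions, on states with budget at most $b$, gives
$$\|G-W^{\mathcal A}_{\hat D}\|_\infty\le\Delta+\gamma\|G-W^{\mathcal A}_{\hat D}\|_\infty.$$
Therefore
$$\|G-W^{\mathcal A}_{\hat D}\|_\infty\le\frac\Delta{1-\gamma},\qquad W_D^{\mathcal A}-V_D^{\hat\pi}\le\frac{2\Delta}{1-\gamma}.\tag{13}$$
It remains to bound $\Delta$ in each part.

**(a)** The case $\varepsilon=0$ is trivial. Otherwise apply Proposition 5.1 with $\eta=0$. Since $M\ge\varepsilon b$ and $\Psi(x)/x$ is nonincreasing,
$$\Delta\le6C_0\Psi(\varepsilon b)=6C_0R(b,\varepsilon).$$

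**(b)** Put $\zeta^2=3(\ln b)/m$. The binary Kullback–Leibler divergence between $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. The Chernoff bound and a union bound show that
$$\big|\sqrt{p(\ell)}-\sqrt{\hat p(\ell)}\big|\le\zeta\qquad\text{for all }1\le\ell\le b,$$
except with probability $2be^{-m\zeta^2}=2/b^2$. The exceptional event adds at most $2/b$ to the expected loss.

On the good event, every $\eta\in(0,1]$ satisfies
$$|p-\hat p|\le2\zeta\sqrt{\underline p}+\zeta^2\le\eta\,\underline p+2\zeta^2/\eta.$$
For a given allocation, choose
$$M=\max\{\tau,\mathbb E\underline N,2\zeta^2b\},\qquad\eta=\zeta\sqrt{2b/M},\qquad\varepsilon=2\zeta^2/\eta .$$
Then $\varepsilon b=\eta M\le M$, with equality if $M=2\zeta^2b$. So this $M$ is the one in Proposition 5.1, and the error is at most $12C_0\eta\Psi(M)$. For each $t$,
$$\eta\min\{b,M\beta_t\}\le\min\{b,\eta\sqrt{bM\beta_t}\}=b\min\{1,\zeta\sqrt{2\beta_t}\}.$$
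Hence $\Delta\le12C_0\,S(b,m/(6\ln b))$ on the good event.

**(c)** Under $\hat D$, each voucher is redeemed with conditional probability at most $\hat p(1)$. So $W^{\mathcal A}_{\hat D}\le b\hat p(1)$. If $\varepsilon\ge\hat p(1)/2$, then $\Delta\le\varepsilon b+b\hat p(1)\le3\varepsilon b$.

Otherwise $\underline g(\kappa)\ge\underline p(1)\ge\hat p(1)/2>0$, and Lemma C.3 gives $I\le2\kappa/\hat p(1)$. Relations (11) and (12) did not use the assumption of Case 2. Substituting $\rho(x)\le1+b\hat p(1)/x$ into them gives $\Delta\le\varepsilon(b+2\kappa b)\le3\kappa\varepsilon b$. ∎

### C.4. Proofs of the corollaries

**Proof of Corollary 5.3.** Combine Theorem 4.2, the inequality $U_D\le W_D$, and Theorem 5.2 for the class of all allocations. For the sampling rate, use $S(b,m/(6\ln b))\le\sqrt{6\ln b}\,S(b,m)$. The term $2/b$ is absorbed, because $S(b,m)\ge b/\sqrt m\ge b^{-1/2}$.

Since $\gamma^t\to0$, we have $R(b,\varepsilon)=o(b)$ exactly when $\varepsilon\beta_t\to0$ for every fixed $t$. This is equivalent to $\varepsilon\le b^{-1/2+o(1)}$. The same argument applies to $S$ with $1/m$ in place of $\varepsilon$. Dividing $m$ by $6\ln b$ does not change the resulting condition. ∎

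**Proof of Corollary 5.4.** Let $D$ be the mean law of $\mathcal P$, and let $\varepsilon=\|\mathcal P-\hat{\mathcal P}\|_{\mathrm{TV}}\ge d_{\mathrm K}(D,\hat D)$. Define
$$
J(\mathbf k)=\mathbb E_{D_{1:n}}\big[N+\gamma W_D(b-|\mathbf k|,N)\big],\qquad
\hat J(\mathbf k)=\mathbb E_{\hat D_{1:n}}\big[N+\gamma W_{\hat D}(b-|\mathbf k|,N)\big].
$$

Draw in advance the type and capacity of each of the at most $b$ future recruits. The law of each such pair is at total variation distance $h(\mathcal P)$ from the product of its marginals. Under the product law, types are merely private randomness, so no policy earns more than $\max_{\mathbf k}J(\mathbf k)$. Rewards lie in $[0,b]$, so
$$V^*\le\max_{\mathbf k}J(\mathbf k)+b^2h(\mathcal P).$$

Let $E=b\sum_i\|D_i-\hat D_i\|_{\mathrm{TV}}+C_1R(b,\varepsilon)$. Couple the first-round capacities, and apply (13) with the bound on $\Delta$ from part (a). This gives
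$$|J(\mathbf k)-\hat J(\mathbf k)|\le E\ \text{ for every }\mathbf k,\qquad\big|V^{\hat\pi}-\max_{\mathbf k}\hat J(\mathbf k)\big|\le E.$$
Hence $V^*-V^{\hat\pi}\le2E+b^2h(\mathcal P)$. ∎
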